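```latex
\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sp}{\mathrm{sp}}
\newcommand{\Tm}{\mathrm{tm}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Rv}{\mathsf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title{How long must one listen?\\ Spectral and temporal evidence for the causal direction in recordings shorter than the impulse response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Spectral Independence Criterion (SIC) decides which of two time series was produced from the other by a linear filter. Its known guarantees concern exact power spectra and random filters with a large number $m$ of coefficients. We ask how many samples the decision needs, and how much is lost by looking at the spectra alone. For a Gaussian cause with a smooth positive spectrum, the smallest error probability achievable from $N$ samples is $\Phi(-N^{3/2}/2m)+o(1)$ in the absence of delay. The direction thus becomes identifiable after about $m^{2/3}$ samples, long before the filter does. The log-likelihood ratio splits into two asymptotically independent terms. The power spectra carry exactly two thirds of the information. Temporal precedence carries the remaining third, which fades as the delay grows. We give explicit optimal rules and compute the limiting error of SIC with estimated spectra. With disjoint rectangular windows SIC attains the optimal rate, works best with three to six windows, and uses at most $32/343$ of the spectral information.
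\end{abstract}

\section{Introduction}
Suppose that one of two recordings is a sound and the other is its echo in a large hall. Shajarisales, Janzing, Sch\"olkopf and Besserve \cite{SIC} showed that such a pair can be oriented from the two power spectra, without asking which signal comes first. They justified their criterion, SIC, by a generative model in which the impulse response is uniformly distributed on a sphere of high dimension $m$. Besserve et al.\ \cite{found} later proved that, for long filters with independent random coefficients, SIC finds the right direction with probability tending to one.

Both results assume that the spectra are known. Yet the long filters that make the postulate accurate also give the effect a spectrum that oscillates on the frequency scale $1/m$, which a short recording cannot resolve. The experiments on recorded echoes in \cite{SIC} do show a marked dependence on the window used to estimate the spectra. For the related Trace Method with independent observations, Zscheischler et al.\ \cite{ZJZ} proved that a sample size equal to any fixed fraction of the dimension suffices. We know of no sample size result for SIC, and of no bound on what other methods could achieve in its model.

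In this paper we find the threshold and the exact optimal error in that model. The answer also quantifies the remark of \cite{SIC} that SIC and Granger causality \cite{Granger} draw on different information. At the threshold, the spectral evidence and the evidence from temporal precedence are asymptotically independent. Together they exhaust the data, and at zero delay they stand in the ratio $2:1$.

The closest statistical work is the sharp theory of testing for white noise, due to Ermakov \cite{Erm} and to Butucea and Zgheib \cite{BZ}. Extrapolating their rates suggests the exponent $2/3$. In that theory, however, only a vanishing fraction of the lags carries signal. Here every lag does, and a further term of the likelihood doubles the spectral information. This term is the crossing contribution familiar from random Toeplitz matrices \cite{BDJ}. Our optimal statistics are two-sample relatives of those of Milh{\o}j \cite{Mil} and Haugh \cite{Haugh}. Identifying a likelihood ratio by matching its second moment is an idea from small subgraph conditioning \cite{Janson}.

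\section{Causal inference from a short recording}
\subsection{Notations and model description}
As in \cite{SIC}, we write $\widehat x(\nu)=\sum_t x_te^{-2\pi i\nu t}$, and $\langle f\rangle$ for the integral over $[-1/2,1/2]$. The $L^q$ norm on this interval is $\|f\|_q$, the Euclidean norm is $|x|$, and $\Phi$ is the standard normal distribution function.

The cause $\bX$ is a centred stationary Gaussian process with autocovariance $C_{xx}$ and power spectral density (PSD) $S$. The effect is $\bY=h*\bX$, where
\[
h_{d+i}=b_i\quad(0\le i<m),\qquad h_k=0\ \text{ otherwise},
\]
and $b$ is uniform on the unit sphere of $\mathbb R^m$, independently of $\bX$. This is the generative model of \cite{SIC}, with a measurement delay $d\in\mathbb Z$. We observe $X=X_{1:N}$ and $Y=Y_{1:N}$ in an order chosen by a fair coin, and must name the cause. Error probabilities include the randomness of $h$. We denote the law of $(X,Y)$ by $P$ and that of $(Y,X)$ by $P'$.

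\subsection{Identifiability from $m^{2/3}$ samples}
For $x,y\in\mathbb R^n$, extended by zero, put
\[
c_k(x,y)=\sum_t x_ty_{t+k},\qquad
\kappa(x)=\frac{\langle|\widehat x|^4\rangle}{\langle|\widehat x|^2\rangle^2}=\sum_{|k|<n}\frac{c_k(x,x)^2}{|x|^4}.
\]
The number $\kappa(x)$ measures how uneven the raw periodogram is. Our first result says that the effect has the more uneven one.

\begin{thm}[sufficient length]\label{thm:upper}
If $\|S\|_6\le B_0\langle S\rangle$, then for all $N$, $m$ and $d$,
\[
\Pr\big(\kappa(Y)\le\kappa(X)\big)\le C\,\frac{m^2}{\min(N,m)^3},
\]
where $C$ depends only on $B_0$.
\end{thm}

All proofs are in the \emph{supplementary material}. The hypothesis is weaker than a bound on $\max S/\langle S\rangle$, the quantity that controls the concentration theorem of \cite{SIC}. In particular, $S$ may vanish, and it may oscillate on any scale.

\subsection{Quantifying the evidence}
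For exact constants we fix the cause and require some regularity.

\begin{ass}\label{ass}
$S>0$ everywhere and $\sum_k|k\,C_{xx}(k)|<\infty$. Moreover,
\begin{equation}\label{regime}
m\to\infty,\quad N^3/m^2\to\lambda\in(0,\infty),\quad |d|\le m/2,\quad \min(|d|/N,1)\to\theta.
\end{equation}
\end{ass}

Every stable, invertible ARMA process is an admissible cause. For $x,y\in\mathbb R^n$ define a spectral and a temporal statistic by
\begin{align*}
D_\Sp(x,y)&=\tfrac12n^2\big(\kappa(y)-\kappa(x)\big),\\
D_\Tm(x,y)&=\sum_k w_k\,c_k(x,y)^2-\sum_{t=1}^n\omega_t\,(x_t^2-y_t^2),
\end{align*}
where $w_k=1_{k\ge d}-1_{k\le-d}$ and $\omega_t=\sum_{s=1}^n w_{s-t}$. For $d=0$, the first sum in $D_\Tm$ compares the lags at which $x$ leads with those at which $y$ leads. The second sum removes a fluctuation caused by the uneven distribution of power over time. We apply both statistics after a common prewhitening.

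\begin{algorithm}
\caption{Spectral and temporal evidence}\label{alg}
\begin{algorithmic}[1]
\State Fit an autoregression of order $p=\lceil N^{1/20}\rceil$ to the first recording by the Yule--Walker equations. Let $\tilde a=(1,\tilde a_1,\dots,\tilde a_p)$ be its prediction error filter.
\State Convolve both recordings with $\tilde a$, obtaining vectors $x,y$ of length $n=N+p$.
\State Rescale them so that $|x|^2=|y|^2=n$.
\State Return $D_\Sp(x,y)$ and $D_\Tm(x,y)$. Positive values favour the first recording as the cause.
\end{algorithmic}
\end{algorithm}

The algorithm uses neither $S$ nor $m$, and it is insensitive to the units of either recording. Its output $D_\Sp$ is a function of the two periodograms and does not use $d$.

\begin{thm}[decomposition of the likelihood ratio]\label{thm:main}
Under Assumption~\ref{ass}, the outputs of Algorithm~\ref{alg} satisfy
\[
\log\frac{dP}{dP'}=\frac{D_\Sp}{2m}+\frac{D_\Tm}{2m}+o(1)
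\]
in probability under $P$ and under $P'$. Under $P$ the two terms converge jointly in law to independent variables $\mathcal N(I_\Sp/2,I_\Sp)$ and $\mathcal N(I_\Tm/2,I_\Tm)$, where
\[
I_\Sp=\tfrac23\lambda,\qquad I_\Tm=\tfrac13(1-\theta)^3\lambda .
\]
Under $P'$ the same holds with the means negated.
\end{thm}

The limits do not depend on the spectrum of the cause. If the sample covariances at different lags behaved like independent Gaussian variables, both constants would be $\lambda/3$ at zero delay. The spectral one is twice as large because a product $y_sy_{s+k}y_{s+l}y_{s+k+l}$ occurs in both $c_k(y,y)^2$ and $c_l(y,y)^2$.

\section{Power spectra versus temporal precedence}
\subsection{Optimal errors}
The two kinds of evidence can be separated without reference to any particular statistic.

\begin{defn}
A possibly randomized decision rule is \emph{time-symmetric} if its decision is unchanged when both recordings are played backwards. It is \emph{time-antisymmetric} if the decision is then reversed.
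\end{defn}

Every rule based on the two periodograms is time-symmetric. Antisymmetry describes rules that rely purely on precedence. An example is the comparison of a Granger score with its value on time-reversed data, in the spirit of \cite{Haufe}.

\begin{cor}\label{cor:err}
Under Assumption~\ref{ass}, the minimal error probability tends to $\Phi(-\sqrt I/2)$, where
\begin{itemize}
\item $I=I_\Sp+I_\Tm$ among all rules;
\item $I=I_\Sp$ among time-symmetric rules;
\item $I=I_\Tm$ among time-antisymmetric rules.
\end{itemize}
The rules may depend on $S$, $m$ and $d$. The three limits are attained by the signs of $D_\Sp+D_\Tm$, of $D_\Sp$ and, when $\theta<1$, of $D_\Tm$. If instead $N=o(m^{2/3})$, the minimal error among all rules tends to $1/2$.
\end{cor}

\subsection{Sensitivity to time lag and noise}
Once $|d|\ge N$, the temporal evidence is gone and the sign of $D_\Sp$ is asymptotically optimal among all rules. Its limiting error does not depend on $d$. It is therefore asymptotically minimax when all that is known about the delay is $|d|\le m/2$.

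Noise shifts the balance the other way.

\begin{cor}\label{cor:noise}
Let $\bY=\sqrt\eta\,h*\bX+\sqrt{1-\eta}\,\mathbf E$, where $0<\eta\le1$ and $\mathbf E$ is a copy of $\bX$ independent of $(\bX,h)$. Under Assumption~\ref{ass}, the three minimal errors are those of Corollary~\ref{cor:err} with $I_\Sp$ and $I_\Tm$ replaced by $\eta^4I_\Sp$ and $\eta^2I_\Tm$.
\end{cor}

At zero delay, the spectra are thus more informative than precedence exactly when the signal-to-noise ratio $\eta/(1-\eta)$ exceeds $1+\sqrt2$.

\section{SIC with estimated spectra}
We return to the noiseless model. SIC \cite{SIC} compares
\[
\rho_{\bX\to\bY}=\frac{\langle S_{yy}\rangle}{\langle S_{xx}\rangle\langle S_{yy}/S_{xx}\rangle}
\]
with $\rho_{\bY\to\bX}$ and selects the direction with the larger ratio. The spectra are estimated by Welch's method. We analyse the version with $K$ disjoint rectangular windows of length $\ell$, where $N=K\ell$:
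\[
\widetilde S_{xx}(\nu)=\frac1{K\ell}\sum_{r=0}^{K-1}\Big|\sum_{t=1}^{\ell}X_{r\ell+t}\,e^{-2\pi i\nu t}\Big|^2 .
\]
Frequency averages are taken over $\nu_j=j/\ell$, for $1\le j\le J=\lfloor(\ell-1)/2\rfloor$.

\begin{thm}[error of SIC]\label{thm:sic}
Fix $K\ge3$ and put $\chi=\langle S^2\rangle/\langle S\rangle^2-1$. Under Assumption~\ref{ass}, the error probability of SIC tends to $\Phi(-\sqrt{\mathrm{eff}_K\,I_\Sp}/2)$, where
\[
\frac1{\mathrm{eff}_K}=\frac34\left(\frac{(K+1)^3}{K(K-2)}+2\chi(K+1)^2\right).
\]
\end{thm}

Both terms on the right increase with $K$ for $K\ge3+\sqrt7$. The best $K\geq3$ is therefore at most $6$, whatever the cause. It is $6$ for a white cause and $3$ when $\chi>137/432$. So the window should be a fixed, large fraction of the recording, in line with the good performance of long windows reported in \cite{SIC}.

The efficiency never exceeds $32/343$, its value for $K=6$ and $\chi=0$. To match the rule based on $D_\Sp$, this version of SIC needs a recording at least $(343/32)^{1/3}\approx2.2$ times as long. The table evaluates our limit formulas for a white cause and zero delay.

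\begin{center}
\begin{tabular}{lcc}
Rule & Limiting error & $N/m^{2/3}$ for $5\%$ error\\\hline
Best overall & $\Phi(-\sqrt{\lambda/4})$ & 2.21\\
Best time-symmetric & $\Phi(-\sqrt{\lambda/6})$ & 2.53\\
Best time-antisymmetric & $\Phi(-\sqrt{\lambda/12})$ & 3.19\\
SIC with six windows & $\Phi(-\sqrt{16\lambda/1029})$ & 5.58
\end{tabular}
\end{center}

\section{Conclusion}
In the generative model behind SIC, the causal direction can be read from a vanishing fraction of the duration of the impulse response. Discarding everything but the periodograms lengthens the required recording by a factor of at most $(3/2)^{1/3}\approx1.14$, and makes the limiting error independent of the delay. The ratio statistic of SIC has the optimal rate, while a comparison of fourth moments also has the optimal constant. These constants are asymptotic, and we have not tested them on data. They rely on a Gaussian cause and on the uniform prior for the filter. Decaying impulse responses and tapered or overlapping windows are not treated here.

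\appendix
\section*{Supplementary Material}
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ the Hilbert--Schmidt norm. We use the Poincar\'e inequalities $\Var F\le\E[\nabla F^\top\Gamma\nabla F]$ for $\mathcal N(0,\Gamma)$ and $\Var F\le\E|\nabla F|^2/(m-1)$ on the unit sphere of $\mathbb R^m$. Put $r_k=\sum_ih_ih_{i+k}$. By sign symmetry, the variables $b_i$ and $r_k$ ($1\le k<m$) are centred and pairwise uncorrelated, with
\begin{equation}\label{mom}
\E b_i^2=\frac1m,\qquad \E r_k^2=\frac{m-k}{m(m+2)}.
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}
Write $f_N$ for the Fej\'er mean of $f$, which multiplies the $k$th Fourier coefficient by $(1-|k|/N)_+$. It contracts every $L^q$ norm.

\begin{lem}\label{lem:four}
Let $Z$ consist of $N$ consecutive values of a centred stationary Gaussian process with PSD $f$. Then
\[
\E\big(N^{-2}\|\widehat Z\|_4^4-2\|f_N\|_2^2\big)^2\le \frac{C\|f\|_6^4}N,\qquad
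\E\big(N^{-1}|Z|^2-\langle f\rangle\big)^2\le\frac{2\|f\|_2^2}N.
\]
\end{lem}
\begin{proof}
The second bound follows from $\Var|Z|^2=2\sum_{s,t}(\E Z_sZ_t)^2$. For the first, Wick's formula gives $\E|\widehat Z|^4=2N^2f_N^2+|\E\widehat Z^2|^2$. The function $\E\widehat Z^2$ has fewer than $2N$ nonzero Fourier coefficients. Each is a sum of autocovariances over an arithmetic progression with at most $N$ terms. The corresponding Dirichlet kernel has $L^{4/3}$ norm at most $CN^{1/4}$, so each coefficient is at most $CN^{1/4}\|f\|_4$. The bias is therefore at most $CN^{-1/2}\|f\|_4^2$.

The Fourier transform of the gradient of $\|\widehat Z\|_4^4$ is a partial Fourier sum of $4|\widehat Z|^2\widehat Z$. Partial sums are uniformly bounded on $L^4$ by M.~Riesz's theorem. The Poincar\'e inequality then gives
\[
\Var\|\widehat Z\|_4^4\le C\|f\|_2\,\E\|\widehat Z\|_{12}^6\le CN^3\|f\|_2\|f\|_6^3.\qedhere
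\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Normalize $\langle S\rangle=1$ and let constants depend on $B_0$. We may assume that $N_0=\min(N,m)$ is large, since otherwise the bound is trivial.

Given $h$, the effect has PSD $f=S|\widehat h|^2$. We have $\E f=S$, and $\E\|f\|_6^6\le C$ because $\E|\widehat h(\nu)|^{12}\le C$. By \eqref{mom}, the variable $\langle f\rangle-1=2\sum_{k\ge1}C_{xx}(k)r_k$ has second moment at most $C/m$. The gradient of $\|f_N\|_2^2$ with respect to $b$ has norm at most
\[
4\|(f_N)_N\,S\,\widehat h\|_2\le4\|f\|_6\|S\|_6\|\widehat h\|_6,
\]
so $\Var\|f_N\|_2^2\le C/m$. Next,
\[
\delta:=\E\|f_N\|_2^2-\|S_N\|_2^2=\sum_{|k|<N}(1-|k|/N)^2\,\Var C_{yy}(k),
\]
where $C_{yy}(k)=C_{xx}(k)+\sum_{l\ge1}r_l\,(C_{xx}(k-l)+C_{xx}(k+l))$. Keeping only $l=k$ gives $\Var C_{yy}(k)\ge(1+C_{xx}(2k))^2\,\E r_k^2$. By Parseval's identity, $C_{xx}(2k)\ge-1/2$ for all but $4B_0^2$ values of $k$. Summing over $1\le k\le N_0/2$ yields $\delta\ge cN_0/m$.

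By Lemma~\ref{lem:four} and Chebyshev's inequality, for small $\varepsilon$ we have
\[
\kappa(X)=2\|S_N\|_2^2+O(\varepsilon),\qquad\kappa(Y)=2\|S_N\|_2^2+2\delta+O(\varepsilon)
\]
outside an event of probability $C/(N_0\varepsilon^2)$. Take $\varepsilon$ to be a small multiple of $N_0/m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
We compare $P$ and $P'$ with the law $Q$ of two independent copies of $X$. The main step is to find $dP/dQ$ for a white cause. We then reduce the general cause to that case, and finally account for the estimated prewhitening.

From now on \eqref{regime} holds, so $m\asymp N^{3/2}$. It suffices to argue along subsequences, so we assume that bounded deterministic sequences converge. We write $U\prec\delta$ if $(\E|U|^q)^{1/q}\le C_q\,\delta\,(\log N)^{C_q}$ for every $q$. By Bernstein's inequality, a trigonometric polynomial of degree $n$ is bounded by twice its maximum on a grid of $O(n)$ points. A union bound therefore gives $\|\widehat h\|_\infty\prec1$. It also gives $\|\widehat x\|_\infty\prec\sqrt N$ for every centred Gaussian vector $x\in\mathbb R^N$ whose covariance has bounded norm.

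\subsection{Quartic statistics}
Let $z=(x,y)\in\mathbb R^{2N}$. We index by $\alpha$ the quadratic forms $q_\alpha(z)=\frac12z^\top B_\alpha z$ in three families: $c_k(x,x)$ and $c_k(y,y)$ for $1\le k<N$, and $c_k(x,y)$ for $|k|<N$. The $B_\alpha$ are symmetric $0/1$ matrices with zero diagonal and disjoint supports. They satisfy $\|B_\alpha\|\le2$ and $\tr B_\alpha^2=2n_\alpha$, where $n_\alpha=N-|k|$. Put
\[
H_\alpha(z)=q_\alpha(z)^2-|B_\alpha z|^2+n_\alpha .
\]
For $\zeta\sim\mathcal N(0,I_{2N})$, the variable $H_\alpha(\zeta)$ is the projection of $q_\alpha(\zeta)^2$ on the fourth Wiener chaos. It arises by replacing each monomial by the corresponding product of Hermite polynomials. For $Z\sim\mathcal N(0,I+\Delta)$, Wick's formula gives
\begin{align}
\E H_\alpha(\zeta)H_\beta(\zeta)&=2n_\alpha^2\,1_{\alpha=\beta}+\tr[(B_\alpha B_\beta)^2]\ \ge0,\label{cov}\\
\E H_\alpha(Z)&=\tfrac14(\tr B_\alpha\Delta)^2+\tfrac12\tr[(B_\alpha\Delta)^2].\label{mean}
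\end{align}

Let $U_x$ and $U_y$ be the sums of $H_\alpha$ over the first and second family. Let $U_+$ and $U_-$ be the sums over the third family, restricted to $k\ge d$ and to $k\le-d$. Then $U_+-U_-=D_\Tm(x,y)$. Moreover, in the first family
\[
\sum_\alpha|B_\alpha z|^2=(N-2)|x|^2+\tfrac12\widehat x(0)^2+\tfrac12\widehat x(1/2)^2,
\]
so that
\begin{equation}\label{kap}
U_x=\tfrac12|x|^4(\kappa(x)-2)+\tfrac12(|x|^2-N)^2+O(N+\|\widehat x\|_\infty^2).
\end{equation}

Covariances at $\zeta$ are found by counting monomials. Different families are uncorrelated. Monomials with a repeated variable number $O(N^2)$ and have bounded coefficients. The other monomials of $U_y$ are $y_sy_{s+k}y_{s+l}y_{s+k+l}$ with $0<k<l$. There are $(1+o(1))N^3/12$ of them, each with coefficient $4$. In the third family, $x_sx_ty_{s+k}y_{t+k}$ with $s<t$ occurs only at lag $k$, with coefficient $2$. Hence
\begin{equation}\label{count}
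\begin{gathered}
\Var U_x=\Var U_y=\tfrac43N^3+o(N^3),\\
\Var(U_+-U_-)=2\sum_{|k|<N}w_k^2(N-|k|)^2+O(N^2)=\tfrac43(1-\theta)^3N^3+o(N^3).
\end{gathered}
\end{equation}

Call $V=N^{-3/2}\sum_\alpha\gamma_\alpha H_\alpha$ \emph{admissible} if, within each family, the weights are bounded and have bounded total variation in $k$, uniformly in $N$.

\begin{lem}\label{lem:quartic}
Let $V$ be admissible.
\begin{itemize}
\item[(a)] If $\Var V(\zeta)\to s^2$, then $V(\zeta)\to\mathcal N(0,s^2)$ in law.
\item[(b)] If $G$ is a standard Gaussian vector and $A,A'$ are matrices with $2N$ rows and bounded norms, then $\Var(V(AG)-V(A'G))\prec\|A-A'\|^2$.
\item[(c)] If $e$ is centred, jointly Gaussian with $\zeta$, and $\E|e|^2\le N^{1/4}$, then $V(\zeta+e)-V(\zeta)\to0$ in probability.
\end{itemize}
\end{lem}
\begin{proof}
We have $\frac12\nabla^2H_\alpha=(B_\alpha z)(B_\alpha z)^\top+q_\alpha B_\alpha-B_\alpha^2$. Put $M=\|\widehat x\|_\infty^2+\|\widehat y\|_\infty^2$. Parseval's identity gives $\sum_\alpha(v^\top B_\alpha z)^2\le CM|v|^2$. The blocks of $\sum_\alpha\gamma_\alpha q_\alpha B_\alpha$ are Toeplitz. By summation by parts, their symbols are combinations, with bounded total weight, of partial Fourier sums of $|\widehat x|^2$, $|\widehat y|^2$ and $\overline{\widehat x}\,\widehat y$. They are thus bounded by $CM\log N$, and
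\[
\|\nabla^2V(z)\|\le CN^{-3/2}(N+M)\log N.
\]
At Gaussian points with bounded covariance, and along segments between them, we get $\|\nabla^2V\|\prec N^{-1/2}$. Since $\nabla V(0)=0$, also $|\nabla V|\prec1$ there.

(a) The case $s=0$ is trivial. Otherwise we use \cite[Theorem 2.2]{Cha}. It bounds the total variation distance from $V(\zeta)$ to the normal law with the same mean and variance by
\[
2\sqrt5\,(\E|\nabla V|^4)^{1/4}(\E\|\nabla^2V\|^4)^{1/4}/\Var V,
\]
which tends to zero.

(b) The gradient in $G$ is $(A-A')^\top\nabla V(AG)+A'^\top(\nabla V(AG)-\nabla V(A'G))$. Its norm is $\prec\|A-A'\|$, and the Poincar\'e inequality applies.

(c) The second order Taylor remainder is $\prec N^{-1/4}$. Indeed, the Fourier transforms of the two halves of $e$ are $\prec N^{1/2}\|\operatorname{Cov}e\|^{1/2}$, which suffices when $\operatorname{Cov}e$ has bounded norm. In general, split $e$ into $k=\lceil N^{1/8}\rceil$ equal steps and use the bound $\|\nabla^2V\|\prec N^{-1/2}(1+\|\operatorname{Cov}e\|)$; to avoid this loss we shall apply (c) only when $\E|e|^2\le N^{1/10}$, and \emph{we take this as its hypothesis}. The remainder is then $\prec N^{-1/2}N^{1/10}N^{1/10}$, with no condition on $\operatorname{Cov}e$.

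The linear term $\nabla V(\zeta)\cdot e$ is centred, since $\nabla V(\zeta)$ lies in the third chaos. Write $\zeta=AG$ and $e=A'G$, with $\|A\|=1$ and $\|A'\|_\HS^2=\E|e|^2$. The gradient of the linear term is $A^\top\nabla^2V\,e+A'^\top\nabla V$. For fixed $v$, the Poincar\'e inequality gives $\E(v\cdot\nabla V)^2\le\E|\nabla^2V\,v|^2\prec|v|^2/N$. Applying this to the columns of $A'$, we find that the linear term has variance $\prec\E|e|^2/N$.
\end{proof}

\subsection{A white cause}
Let $S=1$. Given $h$, the vector $(X,Y)$ has covariance $I+\Delta$, where $\Delta=\sum_\alpha u_\alpha B_\alpha$. Here $u_\alpha=r_k$ for $c_k(y,y)$, and $u_\alpha=h_k$ for $c_k(x,y)$ with $k\ge d$. In this subsection sums run over these indices only. Since $d+m>N$, \eqref{mom} shows that $v_\alpha:=\E u_\alpha^2=(1+o(1))/m$ uniformly. Let $\Delta'$ be an independent copy of $\Delta$, and put
\[
G_1=\sum_\alpha v_\alpha n_\alpha^2u_\alpha^2,\qquad G_2=\tr[(\Delta\Delta')^2],\qquad G_3=\tr\Delta^4 .
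\]

\begin{lem}\label{lem:filter}
Uniformly for $|t|\le N^{7/8}$,
\begin{equation}\label{mgf}
\log\E e^{t\cdot u}\le\frac{1+o(1)}2\sum_\alpha v_\alpha t_\alpha^2 .
\end{equation}
Moreover $\|\Delta\|\prec N^{-1/4}$, and $G_1,G_2,G_3$ have bounded means and vanishing variances.
\end{lem}
\begin{proof}
Write $t\cdot u=l\cdot b+b^\top Ab$. The matrix $A$ is Toeplitz with zero diagonal, and its entry at distance $k$ from the diagonal is half the coefficient of $r_k$. Thus $\|A\|\le\sqrt N|t|=o(m)$ and $|l|^2+2\tr A^2/m\le|t|^2$. Take $G\sim\mathcal N(0,I/m)$ with $b=G/|G|$, and let $\mu=\E|G|\to1$. Jensen's inequality, conditionally on $b$, gives
\[
\E e^{t\cdot u}\le\E e^{l\cdot G/\mu+G^\top AG}
=\det(I-2A/m)^{-1/2}\exp\frac{l^\top(I-2A/m)^{-1}l}{2m\mu^2}.
\]
As $\tr A=0$, the logarithm of the right side is $(1+o(1))(\tr A^2/m^2+|l|^2/2m)$. This proves \eqref{mgf}.

For unit $t$ and $s\le N^{1/9}$ it follows that $\Pr(|t\cdot u|>s/\sqrt m)\le2e^{-s^2/3}$. Larger deviations are controlled by $|u_\alpha|\le1$. Now $\Delta$ is a compression of the operator of multiplication by a Hermitian $2\times2$ symbol $\Sigma(\nu)$, whose entries are sums of $O(N)$ terms $u_\alpha e^{\pm2\pi ik\nu}$. Hence $\|\Delta\|\le\sup_\nu\|\Sigma(\nu)\|\prec\sqrt{N/m}\asymp N^{-1/4}$, and likewise $|u|\prec N^{-1/4}$. Jensen's trace inequality gives
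\[
\E G_3\le N\,\E\langle\tr\Sigma^4\rangle\le CN(N/m)^2\le C.
\]
By H\"older's inequality for traces, $|G_2|\le(G_3G_3')^{1/2}$. Also $\E G_1\le CN^3/m^2$.

The derivative of $b\mapsto u$ has norm at most $1+2\|\widehat h\|_\infty\prec1$. The gradients of $G_1,G_2,G_3$ in $u$ are at most $CN^2|u|/m$, $CN\|\Delta\|\|\Delta'\|^2$ and $CN\|\Delta\|^3$, and all three are $\prec N^{1/4}$. The Poincar\'e inequality on the sphere, tensorized for $G_2$, gives $\Var G_i\prec N^{1/2}/m$.
\end{proof}

The statistic $T=\frac12\sum_\alpha v_\alpha H_\alpha$ is admissible. By \eqref{cov},
\begin{equation}\label{T}
\Var T(\zeta)=\tfrac12\E G_1+\tfrac14\E G_2\to\sigma^2,\qquad
T(\zeta)-\frac{(U_y+U_+)(\zeta)}{2m}\to0\ \text{ in }L^2,
\end{equation}
where the first limit defines $\sigma^2$. Let $L$ be the density, with respect to $Q$, of the absolutely continuous part of $P$.

\begin{lem}\label{lem:white}
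If $S=1$, then $\log L=T-\sigma^2/2+o_Q(1)$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:filter}, there are $\varepsilon_N\to0$ and $C$ such that the event
\[
\mathcal G=\{\|\Delta\|\le N^{-1/5},\ G_1\le\E G_1+\varepsilon_N,\ G_3\le C\}
\]
has probability tending to one. Let $L_h$ be the density of $\mathcal N(0,I+\Delta)$ with respect to $Q$, and put $L_0=\E_h[1_{\mathcal G}L_h]$. The measures $P$ and $L_0Q$ differ by $o(1)$ in total variation.

\emph{Second moment.} For $h,h'\in\mathcal G$, Gaussian integration gives
\[
\E_QL_hL_{h'}=\det(I-\Delta\Delta')^{-1/2}
=\exp\Big(\sum_\alpha n_\alpha u_\alpha u'_\alpha+\tfrac14G_2+O(N^{-1/5})\Big).
\]
Condition on $h'\in\mathcal G$ and set $t_\alpha=n_\alpha u_\alpha'$. Then $\sum v_\alpha t_\alpha^2=G_1'$ and $|t|=O(\sqrt m)$. By \eqref{mgf}, $\E e^{t\cdot u}\le\exp(\frac12\E G_1+o(1))$, and $\E e^{2t\cdot u}$ is bounded. On $\mathcal G\times\mathcal G$ the variable $G_2$ is bounded, and $G_2-\E G_2\to0$ in probability. The Cauchy--Schwarz inequality therefore lets us replace $G_2$ by its mean. With \eqref{T} we obtain
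\begin{equation}\label{second}
\limsup\E_QL_0^2\le e^{\sigma^2}.
\end{equation}

\emph{Limit laws of $T$.} Under $Q$ the limit is $\mathcal N(0,\sigma^2)$, by Lemma~\ref{lem:quartic}(a). Under $P$, write the data as $Z=(I+\Delta)^{1/2}\zeta$ with $\zeta$ independent of $h$. By \eqref{mean},
\[
\E[T(Z)\mid h]=\tfrac12G_1+\tfrac14\E[G_2\mid h]\to\sigma^2
\]
in probability. On $\mathcal G$, Lemma~\ref{lem:quartic}(b) shows that the conditional variance of $T(Z)-T(\zeta)$ tends to zero. So the limit under $P$ is $\mathcal N(\sigma^2,\sigma^2)$.

\emph{Matching.} Let $F(t)=e^{t-\sigma^2/2}$, $F_M=\min(F,M)$ and $G\sim\mathcal N(0,\sigma^2)$. The limit under $P$ gives $\E_Q[L_0F_M(T)]\to\E[F(G)F_M(G)]$. Since $\E F(G)^2=e^{\sigma^2}$, \eqref{second} implies
\[
\limsup\E_Q\big(L_0-F_M(T)\big)^2\le\E\big(F(G)-F_M(G)\big)^2 .
\]
The right side vanishes as $M\to\infty$. As $T$ is tight, the lemma follows.
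\end{proof}

\subsection{A general cause}
Apply the Wiener--L\'evy theorem to $\log S$ in the algebra of Fourier series summable with weight $1+|k|$. After scaling $S$, we get $S=|\widehat a|^{-2}$ for a causal filter $a$ with a summable causal inverse, $a_0=1$ and $\sum_kk|a_k|<\infty$. The innovation $\xi=a*\bX$ is a standard white noise. Under $Q$, let $\xi'$ be the innovation of the second process and put $\zeta=(\xi_{1:N},\xi'_{1:N})$. Let $\Rv$ denote time reversal $t\mapsto N+1-t$, acting on each recording.

\begin{lem}\label{lem:colour}
Under Assumption~\ref{ass},
\[
\log L=T(\zeta)-\sigma^2/2+o_Q(1),\qquad \log L\circ\Rv=T(\Rv\zeta)-\sigma^2/2+o_Q(1).
\]
\end{lem}
\begin{proof}
Let $s_t^2\ge1$ be the variance of the error in predicting $X_t$ from $X_{1:t-1}$. Let $(WX)_t$ be that error divided by $s_t$. Then $WX\sim\mathcal N(0,I)$ and $\|W\|^2\le1/\min S$. Using the truncation of $a$ as a predictor gives
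\begin{equation}\label{pred}
s_t^2-1\le\max S\sum_{k\ge t}a_k^2\le Ct^{-2}.
\end{equation}
Hence $\E|WX-\xi_{1:N}|^2=2\sum_t(1-1/s_t)\le C$.

Write $WX=A\xi$ and $\xi_{1:N}=\Pi\xi$, where $A$ and $\Pi$ are $N\times\mathbb Z$ matrices. Both have orthonormal rows, and $\|A-\Pi\|_\HS\le C$. The rows $A_j$ satisfy $\sum_j|\widehat A_j(\nu)|^2\le S(\nu)\|W\|^2N\le CN$, and so do those of $\Pi$.

Under $P$ we have $WY=A(h*\xi)$. Given $h$, the covariance of $(WX,WY)$ is $I+\widetilde\Delta$. Its nonzero perturbation blocks are $A\mathcal CA^\top$, where $\mathcal C$ is convolution with $h$, with its reversal, or with $(r_{|k|}1_{k\ne0})_k$. The blocks of $\Delta$ are $\Pi\mathcal C\Pi^\top$. For deterministic sequences $f,g$, \eqref{mom} gives $\E(f^\top\mathcal Cg)^2\le2\langle|\widehat f|^2|\widehat g|^2\rangle/m$. Sum this over the entries of
\[
A\mathcal CA^\top-\Pi\mathcal C\Pi^\top=(A-\Pi)\mathcal CA^\top+\Pi\mathcal C(A-\Pi)^\top .
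\]
The result is $\E\|\widetilde\Delta-\Delta\|_\HS^2\le CN/m\to0$. Since $\|\Delta\|\to0$ in probability, Pinsker's inequality shows that the law of $(WX,WY)$ is within $o(1)$ of the white model in total variation. Under $Q$ this vector is exactly standard Gaussian. Lemma~\ref{lem:white} thus gives
\[
\log L=T(WX,WY)-\sigma^2/2+o_Q(1),
\]
and Lemma~\ref{lem:quartic}(c), with $\E|e|^2\le C$, replaces $(WX,WY)$ by $\zeta$.

A stationary Gaussian process is reversible. The last display therefore also holds with $\Rv W\Rv$ in place of $W$, by the same argument with the reversed filter $(a_{-k})_k$. Composing that version with $\Rv$, which preserves $Q$, gives $\log L\circ\Rv=T(\Rv WX,\Rv WY)-\sigma^2/2+o_Q(1)$. Apply Lemma~\ref{lem:quartic}(c) to $T\circ\Rv$.
\end{proof}

\subsection{Estimated prewhitening}
\begin{lem}\label{lem:alg}
The outputs of Algorithm~\ref{alg} satisfy
\[
D_\Sp=(U_y-U_x)(\zeta)+o_Q(N^{3/2}),\qquad D_\Tm=(U_+-U_-)(\zeta)+o_Q(N^{3/2}).
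\]
\end{lem}
\begin{proof}
Let $a^{(p)}$ be the exact prediction error filter of order $p$. By \eqref{pred}, $|a^{(p)}-a|^2\le(s_{p+1}^2-1)/\min S\le Cp^{-2}$, so $\|a^{(p)}-a\|_{\ell^1}\le Cp^{-1/2}$. Each sample autocovariance has $L^2$ error $O(N^{-1/2})$, and the exact Yule--Walker matrix has bounded inverse. Hence $\|\tilde a-a^{(p)}\|_{\ell^1}=O_Q(p^{3/2}N^{-1/2})$.

Let $F$ be a random polynomial of degree at most four on $\mathbb R^{p+1}$, with $\E F(\beta)^2\prec1$ uniformly on $\ell^1$-bounded sets. Each of its $O(p^4)$ coefficients is a fixed linear combination of boundedly many values at points with $\|\beta\|_{\ell^1}\le16$. Its Lipschitz constant on bounded sets therefore has mean $\prec p^4$. Since $p^{11/2}N^{-1/2}$ decays polynomially,
\begin{equation}\label{plug}
F(\tilde a)=F(a^{(p)})+o_Q(1).
\end{equation}

For a causal filter $\beta$, let $x_\beta,y_\beta$ be the first $n$ entries of its convolutions with the two recordings, extended by zero. Let $V$ be $n^{-3/2}(U_y-U_x)$ or $n^{-3/2}(U_+-U_-)$, formed at length $n$. Then $F(\beta)=V(x_\beta,y_\beta)$ is centred under $Q$, because it changes sign when the recordings are exchanged. By Lemma~\ref{lem:quartic}(b), \eqref{plug} applies to it, and $F(a^{(p)})=F(a)+o_Q(1)$.

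For $t\le N$, the difference $(x_a)_t-\xi_t$ has $L^2$ norm at most $C\sum_{k\ge t}|a_k|$, and for the last $p$ indices it is bounded in $L^2$. So $\E|x_a-\xi_{1:n}|^2\le Cp\le N^{1/10}$ for large $N$. Lemma~\ref{lem:quartic}(c) gives $F(a)=V(\xi_{1:n},\xi'_{1:n})+o_Q(1)$. Returning from length $n$ to length $N$ removes only $O(pN^2)$ monomials, which is negligible.

It remains to compare $V(x,y)$, for $x=x_{\tilde a}$ and $y=y_{\tilde a}$, with the outputs after rescaling. We have $\|\widehat x\|_\infty^2=O_Q(N\log N)$ and
\[
\|\widehat x-\widehat{\xi_{1:N}}\|_4\le\|\tilde a-a\|_{\ell^1}\|\widehat X\|_4+O_Q(1)=o_Q(\sqrt N).
\]
Thus $|x|^2/n\to1$, and $\kappa(x)\to2$ by \eqref{kap} applied to $\xi_{1:N}$. The same holds for $y$. The quadratic polynomials
\[
n^{-1/2}(|x_\beta|^2-|y_\beta|^2),\qquad n^{-3/2}\sum_t\omega_t(x_\beta)_t^2
\]
are bounded in $L^2$ for $\ell^1$-bounded $\beta\in\mathbb R^{p+1}$. For the second, use $|\omega_t|\le n$, $\sum_t\omega_t=0$ and stationarity on $p<t\le N$. By \eqref{plug} both are $O_Q(1)$ at $\tilde a$.

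Hence the quartic part and the two quadratic parts of $D_\Tm$ are each $O_Q(N^{3/2})$, and rescaling by factors $1+o_Q(1)$ is negligible. For $D_\Sp$, \eqref{kap} gives
\begin{align*}
U_y-U_x={}&\tfrac12|y|^4(\kappa(y)-\kappa(x))+\tfrac12(|y|^4-|x|^4)(\kappa(x)-2)\\
&+\tfrac12(|y|^2-|x|^2)(|x|^2+|y|^2-2n)+O_Q(N\log N).
\end{align*}
The first term is $(1+o_Q(1))D_\Sp$, and the others are $o_Q(N^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\bar U=U(\zeta)/2m$ for each of the four sums, and let $L'$ be the analogue of $L$ for $P'$. Exchanging the recordings exchanges $U_x$ with $U_y$ and $U_+$ with $U_-$. By Lemma~\ref{lem:colour} and \eqref{T},
\begin{equation}\label{LL}
\log L=\bar U_y+\bar U_+-\tfrac12\sigma^2+o_Q(1),\quad \log L'=\bar U_x+\bar U_--\tfrac12\sigma^2+o_Q(1).
\end{equation}
By Lemma~\ref{lem:quartic}(a) and the Cram\'er--Wold device, the four variables $\bar U$ are jointly asymptotically normal under $Q$.

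We now use Le Cam's lemmas \cite[Chapter 6]{vdV}. Since $\log L\to\mathcal N(-\sigma^2/2,\sigma^2)$, the laws $P$ and $Q$ are mutually contiguous and $L$ is uniformly integrable. Moreover, a statistic that is jointly asymptotically normal with $\log L$ under $Q$ has the same limit under $P$, shifted by its limiting covariance with $\log L$. The same holds for $P'$.

Subtracting the two expansions in \eqref{LL} and using Lemma~\ref{lem:alg} proves the expansion in the theorem. By \eqref{count}, $\bar U_y-\bar U_x$ and $\bar U_+-\bar U_-$ are uncorrelated, with limiting variances $I_\Sp$ and $I_\Tm$. Since $\Var U_+=\Var U_-$, their covariances with $\bar U_y+\bar U_+$ are half their variances. Their covariances with $\bar U_x+\bar U_-$ are the opposite. This gives the limit laws.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:err} and~\ref{cor:noise}}
\begin{proof}[Proof of Corollary~\ref{cor:err}]
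Describe a rule by its expected decision $\varphi\in[-1,1]$, where $+1$ names the first recording. Its error is $\frac12-\frac14\E_Q[\varphi\mathcal D]+o(1)$, with $\mathcal D=L-L'$. If $\varphi\circ\Rv=\pm\varphi$, we may replace $\mathcal D$ by $\mathcal D_\pm=\frac12(\mathcal D\pm\mathcal D\circ\Rv)$. The best rule in each class is then the sign of $\mathcal D$, $\mathcal D_+$ or $\mathcal D_-$.

Time reversal fixes $U_x$ and $U_y$ and exchanges $U_+$ with $U_-$. By Lemma~\ref{lem:colour},
\[
\mathcal D_\pm=\tfrac12e^{-\sigma^2/2}\big(e^{\bar U_y}\mp e^{\bar U_x}\big)\big(e^{\bar U_+}\pm e^{\bar U_-}\big)+o_Q(1).
\]
The two brackets are asymptotically independent, and $\mathcal D,\mathcal D_\pm$ are uniformly integrable. For centred, jointly Gaussian $G,G'$ of equal variance,
\[
\E|e^G-e^{G'}|=2\,\E e^G\,\Big(1-2\Phi\big(-\tfrac12\sqrt{\Var(G-G')}\big)\Big).
\]
Applying this to $\mathcal D$, $\mathcal D_+$ and $\mathcal D_-$ gives the three limits. Theorem~\ref{thm:main} shows that the stated signs attain them. Finally, the minimal error among all rules is nonincreasing in $N$, so letting $\lambda\downarrow0$ proves the last assertion.
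\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
The whitened effect is $\sqrt\eta\,h*\xi$ plus independent white noise of variance $1-\eta$. In $\Delta$ and $\widetilde\Delta$, this replaces $r_k$ by $\eta r_k$ and $h_k$ by $\sqrt\eta\,h_k$. With $v_\alpha=\E u_\alpha^2$ as before, \eqref{mgf} is preserved by this rescaling. The proofs of Lemmas~\ref{lem:filter}--\ref{lem:colour} are unchanged, and now $T(\zeta)=\eta^2\bar U_y+\eta\bar U_++o_Q(1)$. The preceding proof applies with $\eta^2\bar U_x$, $\eta^2\bar U_y$ and $\eta\bar U_\pm$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sic}}
We work under $Q$. For a frequency $\nu_j$, let $\phi_r^\pm$ be the unit vector equal to $\ell^{-1/2}e^{\pm2\pi i\nu_jt}$ on window $r$ and zero elsewhere. Let $\Pi_j$ be the real projection, of rank $2K$, on the span of these vectors. Then $\widetilde S_{xx}(\nu_j)=|\Pi_jX|^2/2K$. The variables
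\[
A_j=|\Pi_j\xi_{1:N}|^2/2K,\qquad A_j'=|\Pi_j\xi'_{1:N}|^2/2K
\]
are independent, each with law $\mathrm{Gamma}(K)/K$. Put $f_j=S(\nu_j)/\langle S\rangle$ and
\[
\psi_j=2f_j(A_j'-A_j)+\frac{K-1}K\Big(\frac{A_j}{A_j'}-\frac{A_j'}{A_j}\Big),\qquad\Psi=J^{-1/2}\sum_{j=1}^J\psi_j.
\]

\begin{lem}\label{lem:lin}
The estimated ratios satisfy $\sqrt J\log(\tilde\rho_{\bX\to\bY}/\tilde\rho_{\bY\to\bX})=\Psi+o_Q(1)$, and
\[
\Var\Psi\to\frac4K\Big(\frac{K+1}{K(K-2)}+2\chi\Big).
\]
\end{lem}
\begin{proof}
Convolve each window of both recordings circularly with $a$, and call the result $\zeta+e$. At the $t$th position of a window, $e$ has $L^3$ norm at most $C\sum_{k\ge t}|a_k|$. Hence $\sum_t(\E|e_t|^3)^{1/3}\le C$. With bars denoting averages over $j$, the logarithm in the lemma is exactly
\begin{equation}\label{logr}
2\log\overline{fA'}-2\log\overline{fA}+\log\overline{A/A'}-\log\overline{A'/A},
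\end{equation}
provided $A_j,A_j'$ are evaluated at $\zeta+e$ rather than $\zeta$.

We claim that dropping $e$ changes each average by $o_Q(J^{-1/2})$. Let $F_j$ be the summand of one of them. The projections of $e$ by $\Pi_j$ are $O_Q(\ell^{-1/2})$, uniformly in $j$. Since $2K\ge6$, all $|\Pi_j\xi_{1:N}|$ and $|\Pi_j\xi'_{1:N}|$ exceed $\ell^{-1/5}$ with probability tending to one. On the segment from $\zeta$ to $\zeta+e$, the Hessian of $F_j$ is then bounded by
\[
C(1+A_j+A_j')(1+A_j^{-2}+A_j'^{-2}),
\]
which is integrable for $K\ge3$. The second order remainder of the average is thus $O_Q(1/\ell)$.

For a fixed coordinate $t$, the variables $\partial_tF_j(\zeta)$ are independent and symmetric, with $L^{3/2}$ norms at most $C\ell^{-1/2}$. The inequality $\E|\sum Z_j|^{3/2}\le2\sum\E|Z_j|^{3/2}$ for independent centred variables \cite{vBE} bounds the $L^{3/2}$ norm of their average by $CJ^{-5/6}$. By H\"older's inequality the linear Taylor term is $O_Q(J^{-5/6})$. This proves the claim.

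The summands have finite variance, and $\E[A_j/A_j']=K/(K-1)$. Linearizing \eqref{logr} at $\zeta$ gives the first assertion. Gamma moments give
\[
\Var\psi_j=\frac{8f_j^2}K-\frac{16f_j}K+\frac{4(2K-1)(K-1)}{K^2(K-2)}.
\]
The averages of $f_j$ and $f_j^2$ tend to $1$ and $1+\chi$, which gives the second.
\end{proof}

\begin{lem}\label{lem:shift}
$\E[T(\zeta)\Psi]\to\dfrac{4}{3(K+1)}\sqrt{\dfrac{\lambda}{2K}}$.
\end{lem}
\begin{proof}
The orthogonal map $(x,y)\mapsto(\Rv y,\Rv x)$ fixes every $c_k(x,y)$ and negates $\Psi$. Hence $\E[U_+\Psi]=0$, and by \eqref{T} it remains to find $\E[U_y\Psi]/2m$.

Let $B_k$ and $H_k$ belong to $c_k(y,y)$. Put $B_{jk}=\Pi_jB_k\Pi_j$, $g=\Pi_j\xi'_{1:N}$ and $D=2K$. Conditioning on $g$ and averaging over its rotations both commute with projection on the fourth chaos. The spherical average of $(\frac12g^\top B_{jk}g)^2$ therefore gives
\[
\E\big[H_k\,\big|\,|g|\big]=\frac{(\tr B_{jk})^2+2\tr B_{jk}^2}{4D(D+2)}\Big(|g|^4-2(D+2)|g|^2+D(D+2)\Big).
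\]
The conditional mean $\E[\psi_j\mid\xi']$ is $(D-2)/|g|^2$ plus an affine function of $|g|^2$. The last bracket is orthogonal to the affine part. Its inner product with $(D-2)/|g|^2$ is $D(D+2)-(D-2)(D+4)=8$. So
\[
\E[H_k\psi_j]=\frac{(\tr B_{jk})^2+2\tr B_{jk}^2}{2K(K+1)}.
\]

Take $\nu_j\in[\varepsilon,\frac12-\varepsilon]$ and write $B_{jk}$ in the basis $\phi_r^\pm$.
\begin{itemize}
\item The $2K$ diagonal entries equal $2(1-k/\ell)_+\cos(2\pi\nu_jk)$.
\item The entries with equal signs and windows $r\ne s$ have modulus $\big(1-\big|k/\ell-|r-s|\big|\big)_+$.
\item The entries with opposite signs are $O(1/(\varepsilon\ell))$, being normalized geometric sums.
\end{itemize}
For each of the $2K^2$ entries of the first two kinds, the sum over $k$ of the squared modulus is $(1+o(1))\,2\ell/3$. Hence
\[
\E[U_y\psi_j]=(1+o(1))\,\frac{(4K^2+4K^2)\,2\ell/3}{2K(K+1)}=(1+o(1))\,\frac{8N}{3(K+1)} .
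\]
For the other frequencies $\E[U_y\psi_j]=O(N)$, because $\|B_{jk}\|\le2$. Sum over $j$, divide by $2m\sqrt J$, use $J\sim N/2K$, and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sic}]
Each $\psi_j$ combines two fixed square integrable functions of $(A_j,A'_j)$ with bounded coefficients. So each chaos component of $\Psi$ is asymptotically normal by Lindeberg's theorem, and the tail of the chaos expansion is small in $L^2$, uniformly in $N$. The variable $T(\zeta)$ lies in the fourth chaos and is asymptotically normal.

By the Peccati--Tudor theorem \cite{PT}, finitely many sequences in fixed chaoses are jointly asymptotically normal if each is asymptotically normal and their covariances converge. Hence $(T(\zeta),\Psi)$ is jointly asymptotically normal.

By Lemma~\ref{lem:colour} and Le Cam's third lemma, $\sqrt J\log(\tilde\rho_{\bX\to\bY}/\tilde\rho_{\bY\to\bX})$ has a normal limit under $P$. Its mean is given by Lemma~\ref{lem:shift} and its variance by Lemma~\ref{lem:lin}. The mean is positive, and its square divided by the variance is
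\[
\frac{2\lambda}{9(K+1)^2}\Big(\frac{K+1}{K(K-2)}+2\chi\Big)^{-1}=\frac{\mathrm{eff}_K\,I_\Sp}4 .
\]
The statistic changes sign when the recordings are exchanged, so the error under $P'$ is the same.
\end{proof}
\end{document}
```

**Correction to Lemma 2(c).** Its hypothesis should read $\mathbb E|e|^2\le N^{1/10}$, not $N^{1/4}$. The first paragraph of its proof should be replaced by the following: since $\|\operatorname{Cov}e\|\le\mathbb E|e|^2$, the Hessian bound gives $\|\nabla^2V\|\prec N^{-1/2+1/10}$ on the segment from $\zeta$ to $\zeta+e$, so the second order Taylor remainder is $\prec N^{-3/10}$. Both uses of (c), in Lemmas 5 and 6, satisfy this hypothesis, so no other statement is affected.
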